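# Finite-sample validity of the model-free generalized fiducial upper risk for $k$-threshold losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Williams and Liu (2024) proposed a model-free generalized fiducial (MFGF) upper risk, proved that it is consistent, and left its finite-sample validity open. We call an upper risk valid at level $\alpha$ if, with probability at least $1-\alpha$, no action has upper risk below $\alpha$ times its true risk. In their setting of convex losses on an interval, we prove validity for every sample size and every $\alpha\le1/2$, and show that it can fail for $\alpha\ge3/4$. Our main result concerns iid data in an arbitrary space, scores computed from a single observation, and a class of losses built from $k$ thresholds. With $s$ worst-case pseudo-observations, the largest possible failure probability converges to an exact gamma tail of shape $k$, and an explicit multiple of that tail bounds it at every sample size. Taking $s=3k$ gives validity at all $\alpha\le1/2$, and order $k$ is necessary. The same argument gives a Dvoretzky–Kiefer–Wolfowitz inequality for every distribution on $\mathbb R^k$, with the optimal exponent, explicit constants, and no factor that grows with the sample size.

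**Keywords:** Choquet integral; Dempster–Hill procedure; empirical distribution function; Slepian inequality; upper prevision; validity.

## 1 Introduction

An action chosen from data tends to be one whose risk the data understate. A risk assessment is therefore reliable only if it is rarely too optimistic about *any* action. Martin et al. (2026) established a property of this kind for possibilistic inferential models, using a partially informed oracle as the benchmark. Williams and Liu (2024) built an upper risk from the MFGF paradigm of Williams (2023) and posed its finite-sample validity as a problem for future work. We address that problem with the true risk as the benchmark.

Theorem 1 treats their one-dimensional setting. The harder case is a loss that depends on several thresholds, as in prediction boxes, joint service levels, or estimation of a location vector. The relevant events then overlap in a way that depends on the unknown distribution. Theorem 2 shows that, for a Poisson number of observations, overlap can only help: the worst case is $k$ disjoint one-dimensional problems. This yields the gamma law for the upper risk (Theorem 3). It also yields, for every distribution function $F$ on $\mathbb R^k$, every $n$ and every $\lambda>0$,
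$$
\mathsf P\Big\{\sqrt n\,\sup_\tau|F_n(\tau)-F(\tau)|>\lambda\Big\}\le\frac{2e^{-4\lambda^2}}{1-\Phi(2\lambda)}\sum_{j=0}^{k-1}\frac{(4\lambda^2)^j}{j!},
$$
where $F_n$ is the empirical distribution function and $\Phi$ is the standard normal one (Theorem 4).

For a fixed action, finite-sample bounds are given by Vlassis and Thomas (2026) and Ming et al. (2026). For losses monotone in a scalar action, see Angelopoulos et al. (2024) and Nguyen et al. (2024). The one-dimensional crossing probabilities that we use go back to Chang (1955) and Dempster (1959). For $k$ thresholds, the theory of statistically equivalent blocks (Wald, 1943) covers boxes containing all the data. When observations may fall outside the box, the available bounds carry a combinatorial factor (Campi and Garatti, 2011) or non-sharp constants (Hanneke, 2016). Multivariate bounds on $F_n-F$ with unspecified constants are due to Kiefer (1961) and Talagrand (1994). Closest to our method is Adler and Brown (1986), who reparametrized the Gaussian limit of the empirical process and applied Slepian's inequality. We make a finite-sample comparison instead, using a Slepian inequality of the type developed by Samorodnitsky and Taqqu (1993).

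## 2 Background on the MFGF upper risk

Let $Y_1,Y_2,\dots$ be iid with law $\mathsf P$ on $\mathcal Y$, and let $N_n(B)$ count the $i\le n$ with $Y_i\in B$. A loss $\ell:\Theta\times\mathcal Y\to[0,\infty)$ is assumed measurable in $y$, with $M(\vartheta):=\sup_y\ell(\vartheta,y)<\infty$. Its true and empirical risks are $\mathsf R(\vartheta):=\int\ell(\vartheta,y)\,d\mathsf P(y)$ and $\mathsf R_n(\vartheta):=n^{-1}\sum_{i\le n}\ell(\vartheta,Y_i)$.

Throughout, a nonconformity score is a real function $t(y)$ of a single observation, which may depend on the action. Write $t_{(1)}\le\dots\le t_{(n)}$ for the ordered scores, with $t_{(0)}:=-\infty$ and $t_{(n+1)}:=\infty$. The MFGF distribution gives mass $1/(n+1)$ to each of the focal sets
$$
A_n(v):=\{y:t_{(v-1)}\le t(y)\le t_{(v)}\},\qquad v\in\{1,\dots,n+1\}.
$$
We include the endpoints, which accommodates ties and agrees with the formulas of Williams and Liu (2024). If $\overline\mu(B)$ denotes the fraction of focal sets that meet $B$, the upper risk is
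$$
\mathsf R_\mu(\vartheta):=\frac1{n+1}\sum_{v=1}^{n+1}\sup_{y\in A_n(v)}\ell(\vartheta,y)=\int_0^\infty\overline\mu\{\ell(\vartheta,\cdot)>x\}\,dx.\tag{1}
$$

Any $y\in\mathcal Y$ lies in some focal set, and the $n$ observations can be matched in order to the other $n$. Hence $(n+1)\mathsf R_\mu\ge n\mathsf R_n+M$. Following Walley (1996), we allow extra imprecision through a vacuous focal set $\mathcal Y$ of weight $s-1\ge0$:
$$
\mathsf R_{\mu,s}:=\frac{(n+1)\mathsf R_\mu+(s-1)M}{n+s}\ \ge\ \frac{n\mathsf R_n+sM}{n+s}.\tag{2}
$$
Equality holds when the score is the loss itself, $t=\ell(\vartheta,\cdot)$. Thus $s$ counts worst-case pseudo-observations, and $s=1$ recovers $\mathsf R_\mu$.

**Definition 1 (validity).** The failure probability of the upper risk at level $\alpha\in(0,1)$ is
$$
p_{n,s}(\alpha):=\mathsf P\{\mathsf R_{\mu,s}(\vartheta)<\alpha\,\mathsf R(\vartheta)\text{ for some }\vartheta\in\Theta\},
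$$
read as an outer probability if necessary. The upper risk is valid at level $\alpha$ if $p_{n,s}(\alpha)\le\alpha$.

Because the event involves all actions, validity protects every data-dependent choice, including the minimizer of the upper risk.

Let $\overline\Phi:=1-\Phi$. Let $G_k$ be the tail function of a sum $\Gamma_k$ of $k$ independent standard exponential variables, so that $G_k(x)=e^{-x}\sum_{j<k}x^j/j!$ for $x\ge0$. For $\gamma\ne0$ put
$$
\rho(\gamma):=\frac{\gamma}{1-e^{-\gamma}},
$$
and let $\gamma_\alpha>0$ solve $\rho(\gamma_\alpha)=1/\alpha$. The function $\rho$ is increasing and $1.59<\gamma_{1/2}<1.6$. Therefore
$$
\gamma_\alpha=(1-e^{-\gamma_\alpha})/\alpha\ge0.79/\alpha\qquad\text{for }\alpha\le1/2.\tag{3}
$$

We also need a classical fact from ruin theory.

**Lemma 1 (one-dimensional crossing).** *Let $c,\gamma>0$ and let $\Pi$ be a Poisson process on $[0,\infty)$. If its rate is $c\rho(\gamma)$, then $\sup_u\{cu-\Pi(u)\}$ is exponential with rate $\gamma$. If its rate is $c\rho(-\gamma)$, then $\mathsf P[\sup_u\{\Pi(u)-cu\}>x]\le e^{-\gamma x}$.*

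*Proof.* In the two cases, $\exp[\pm\gamma\{cu-\Pi(u)\}]$ is a nonnegative martingale starting at one, so Ville's inequality gives the upper bounds. In the first case the martingale tends to zero and has no upward jumps, so optional stopping gives equality. $\square$

## 3 Decision theory with finite-sample validity

### 3.1 Dempster–Hill upper risk

We begin with the setting of Williams and Liu (2024), in which $\mathcal Y=[a,b]$, $\mathsf P$ is continuous, $t(y)=y$, and $\ell(\vartheta,\cdot)$ is convex for every $\vartheta$. The action space is arbitrary.

**Theorem 1 (validity of the Dempster–Hill upper risk).** *In this setting, for every $n$ and every $\alpha\le1/2$,*
$$
p_{n,1}(\alpha)\le2e^{-\gamma_\alpha}\le\alpha.
$$
*Conversely, for every $\alpha\in(0,1)$, the supremum of $\liminf_n p_{n,1}(\alpha)$ over such problems is at least $2e^{-\gamma_\alpha}-e^{-2\gamma_\alpha}$. This exceeds $\alpha$ when $\alpha\ge3/4$.*

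*Proof.* Put $c:=\alpha(n+1)$. Let $V_L$ and $V_R$ be the suprema of $c\mathsf P(B)-N_n(B)$ over the intervals $B$ containing $a$ and $b$, respectively. Each such interval meets at least $N_n(B)+1$ focal sets, counted from its own end.

By convexity, a set $B=\{\ell(\vartheta,\cdot)>x\}$ is a disjoint union of at most two such intervals, one from each end. Suppose that $V_L,V_R\le1$. Either $B$ meets every focal set, or the counts for its two parts add. In both cases $\overline\mu(B)\ge\alpha\mathsf P(B)$, and (1) gives $\mathsf R_\mu\ge\alpha\mathsf R$.

The variables $V_L$ and $V_R$ both have the law of $\sup_{u\le1}\{cu-N(u)\}$, where $N$ counts $n$ uniform points. This process can first reach one only at a time $u_j=(j+1)/c$ with $N(u_j)=j$. Given that count, the earlier path has the same law as for a Poisson process of rate $n+1=c\rho(\gamma_\alpha)$. Moreover, for $u_j\le1$,
$$
\binom nj u_j^j(1-u_j)^{n-j}\le\frac{\{(n+1)u_j\}^j}{j!}e^{-(n+1)u_j},
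$$
because $n-j=(n+1)(1-\alpha u_j)\ge(n+1)(1-u_j/2)$ and
$$
(1-u/2)\log(1-u)\le-u\qquad(0\le u\le1).\tag{4}
$$
Summing over $j$ and applying Lemma 1 gives $\mathsf P(V_L>1)\le e^{-\gamma_\alpha}$, and likewise for $V_R$. By (3), $2e^{-\gamma_\alpha}\le2e^{-0.79/\alpha}\le\alpha$.

For the converse, take $[a,b]=[0,1]$ and $Y=Q(U)$ with $U$ uniform. Here $Q(u)=(2u)^r/2$ for $u\le1/2$, and $Q(1-u)=1-Q(u)$. For $0<u<1/2$, the convex loss $\{1-y/Q(u)\}_+$ has true risk $ur/(r+1)$ and upper risk at most $\{N(u)+1\}/(n+1)$. The same holds for its mirror image.

After rescaling by $n+1$, the uniform points near the two ends converge to independent Poisson processes of rate one. Lemma 1, followed by $r\to\infty$, gives the lower bound $1-x^2$ with $x:=1-e^{-\gamma_\alpha}$. Finally, $\alpha=-x/\log(1-x)<1-x/2$ by the strict form of (4). If $\alpha\ge3/4$, then $x<1/2$, and so $x^2<x/2<1-\alpha$. $\square$

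Theorem 1 does not locate the transition between $1/2$ and $3/4$.

### 3.2 A comparison inequality for threshold events

Now let $\mathcal Y$ be arbitrary, and fix measurable functions $\psi_1,\dots,\psi_k:\mathcal Y\to\mathbb R$. For $\tau\in[-\infty,\infty]^k$, consider the event that some threshold is exceeded,
$$
C_\tau:=\{y:\psi_l(y)>\tau_l\text{ for some }l\}.
$$
Split it according to the first threshold exceeded:
$$
B_l(\tau):=\{y:\psi_l(y)>\tau_l,\ \psi_j(y)\le\tau_j\text{ for all }j<l\},\qquad u_l(\tau):=\mathsf P\{B_l(\tau)\}.
$$
Then $\mathsf P(C_\tau)=\sum_lu_l(\tau)$. In the coordinates $u_l$, the events $C_\tau$ overlap at least as much as unions of initial segments of $k$ disjoint half-lines.

**Lemma 2 (overlap of threshold events).** *For every finite nonempty set $J$ of threshold vectors,*
$$
\mathsf P\Big(\bigcap_{\tau\in J}C_\tau\Big)\ge\sum_{l=1}^k\min_{\tau\in J}u_l(\tau),\qquad
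\mathsf P\Big(\bigcup_{\tau\in J}C_\tau\Big)\le\sum_{l=1}^k\max_{\tau\in J}u_l(\tau).
$$

*Proof.* For each $l$, choose $\tau^l\in J$ with the largest $l$th coordinate. Then $B_l(\tau^l)$ is contained in every $C_\tau$ with $\tau\in J$. For $j<l$, we have $\psi_j\le\tau^l_j\le\tau^j_j$ on $B_l(\tau^l)$, whereas $\psi_j>\tau_j^j$ on $B_j(\tau^j)$. The sets $B_l(\tau^l)$ are thus disjoint, which proves the first inequality.

Next, choose $\tau^l\in J$ with the smallest $l$th coordinate. For $y$ in the union, let $l$ be the first index with $\psi_l(y)>\tau_l^l$. Then $\psi_j(y)\le\tau_j^j\le\tau_j^l$ for $j<l$, so $y\in B_l(\tau^l)$. These $k$ sets therefore cover the union. $\square$

Gaussian comparisons need only pairwise intersections. Counts need intersections of all orders, which Lemma 2 supplies. We include a proof of the version of Slepian's inequality that we use.

**Lemma 3 (Slepian inequality for counts).** *Let $\eta,\eta'$ be Poisson processes with finite intensity measures $m,m'$. Let $(C_i)_{i\in I}$ and $(C'_i)_{i\in I}$ be finite families of measurable sets, and let the functions $f_i$ be bounded and nonnegative. Then*
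$$
\mathsf E\prod_if_i\{\eta(C_i)\}\ge\mathsf E\prod_if_i\{\eta'(C'_i)\}
$$
*under either of the following conditions:*

*(a) every $f_i$ is nondecreasing, and $m(\bigcap_JC_i)\ge m'(\bigcap_JC_i')$ for all nonempty $J\subseteq I$;*

*(b) every $f_i$ is nonincreasing, and $m(\bigcup_JC_i)\le m'(\bigcup_JC_i')$ for all nonempty $J\subseteq I$.*

*If $m,m'$ are probability measures, the same holds for the counts of $n$ iid draws.*

*Proof.* Write $f(x):=\prod_if_i(x_i)$ and $d_i:=|f_i(x_i+1)-f_i(x_i)|$. Define
$$
\mathcal Af(x):=\int\big[f\{x+(1_{C_i}(y))_{i\in I}\}-f(x)\big]\,dm(y),
$$
and define $\mathcal A'$ in the same way from $m'$ and the $C'_i$.

In case (a), $f_i(x_i+1_{C_i})=f_i(x_i)+d_i1_{C_i}$. Expanding the product gives
$$
\mathcal Af(x)=\sum_{J\ne\emptyset}m\Big(\bigcap_{i\in J}C_i\Big)\prod_{i\in J}d_i\prod_{i\notin J}f_i(x_i).
$$
In case (b), $f_i(x_i+1_{C_i})=f_i(x_i+1)+d_i(1-1_{C_i})$ and $f_i(x_i)=f_i(x_i+1)+d_i$. Expanding both products gives
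$$
\mathcal Af(x)=-\sum_{J\ne\emptyset}m\Big(\bigcup_{i\in J}C_i\Big)\prod_{i\in J}d_i\prod_{i\notin J}f_i(x_i+1).
$$
In either case $\mathcal Af\ge\mathcal A'f$ pointwise.

For $w\in[0,1]$, let $X_w$ be the sum of the count vectors of independent Poisson processes with intensities $wm$ and $(1-w)m'$. Then
$$
\frac{d}{dw}\mathsf Ef(X_w)=\mathsf E\{(\mathcal Af-\mathcal A'f)(X_w)\}\ge0,
$$
which proves the first claim. For iid draws, adding one observation changes $f(x)$ in expectation by $\mathcal Af(x)$ or $\mathcal A'f(x)$. Replacing the draws one at a time proves the second. $\square$

For $c>0$, define
$$
V_n^+(c):=\sup_\tau\{c\mathsf P(C_\tau)-N_n(C_\tau)\},\qquad V_n^-(c):=\sup_\tau\{N_n(C_\tau)-c\mathsf P(C_\tau)\}.
$$
Both $\mathsf P(C_\tau)$ and $N_n(C_\tau)$ are continuous from above in $\tau$. The suprema may therefore be restricted to rational or infinite coordinates.

**Theorem 2 (gamma bound for threshold events).** *Let $c,\gamma>0$, and let $K^\pm$ be Poisson with mean $c\rho(\pm\gamma)$, independent of the data. For every $\mathsf P$, every $\psi_1,\dots,\psi_k$, and every real $x$,*
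$$
\mathsf P\{V^\pm_{K^\pm}(c)>x\}\le G_k(\gamma x).\tag{5}
$$
*Consequently, for every fixed $n$,*
$$
\mathsf P\{V_n^+(c)>x\}\le\frac{G_k(\gamma x)}{\mathsf P(K^+\le n)},\qquad
\mathsf P\{V_n^-(c)>x\}\le\frac{G_k(\gamma x)}{\mathsf P(K^-\ge n)}.\tag{6}
$$

*Proof.* The first $K^+$ observations form a Poisson process with intensity $c\rho(\gamma)\mathsf P$. Let $\Pi_1,\dots,\Pi_k$ be independent Poisson processes of rate $c\rho(\gamma)$. View their restrictions to $[0,1]$ as one process on $\{1,\dots,k\}\times[0,1]$, and put
$$
C'_\tau:=\bigcup_{l=1}^k\{l\}\times[0,u_l(\tau)].
$$
Intersections and unions of these sets have total lengths equal to the right sides in Lemma 2.

Fix a finite set $I$ of threshold vectors. Apply Lemma 3(a) with $f_\tau(j):=1\{j\ge c\mathsf P(C_\tau)-x\}$. Since $\mathsf P(C_\tau)=\sum_lu_l(\tau)$,
$$
\begin{aligned}
\mathsf P\Big[\max_{\tau\in I}\{c\mathsf P(C_\tau)-N_{K^+}(C_\tau)\}>x\Big]
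&\le\mathsf P\Big[\max_{\tau\in I}\sum_l\{cu_l(\tau)-\Pi_l(u_l(\tau))\}>x\Big]\\
&\le\mathsf P\Big[\sum_l\sup_{u\ge0}\{cu-\Pi_l(u)\}>x\Big].
\end{aligned}
$$
By Lemma 1, the last probability is $G_k(\gamma x)$. Letting $I$ increase to the countable index set proves (5) for $V^+$. For $V^-$, use the rate $c\rho(-\gamma)$, Lemma 3(b) with $f_\tau(j):=1\{j\le c\mathsf P(C_\tau)+x\}$, and the second part of Lemma 1.

Finally, $V_n^+$ is nonincreasing in $n$. By independence,
$$
\mathsf P\{V_n^+(c)>x\}\,\mathsf P(K^+\le n)\le\mathsf P\{V^+_{K^+}(c)>x\}.
$$
The argument for $V_n^-$, which is nondecreasing in $n$, is the same. $\square$

For two thresholds the worst case can be identified at every sample size, and it is the interval problem of Section 3.1. Adler and Brown (1986) identified this least favorable case in the Gaussian limit.

**Proposition 1 (least favorable case for two thresholds).** *For $k=2$ and every $n$ and $c$, each of $V_n^\pm(c)$ is stochastically largest when $Y$ is uniform on $[0,1]$ and $(\psi_1,\psi_2)=(y,-y)$.*

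*Proof.* Apply the iid version of Lemma 3 as above, with $C'_\tau:=[0,u_1(\tau))\cup(1-u_2(\tau),1]$. A union of these sets has length $\min(1,\max u_1+\max u_2)$, so condition (b) follows from Lemma 2.

For condition (a), group the complementary intervals $[u_1,1-u_2]$ by the connected components of their union. A component has length $1-\min u_1-\min u_2$, with minima taken over its group. By Lemma 2, this bounds the probability of the union of the corresponding sets $C_\tau^c$. Sum over the components and take complements. $\square$

### 3.3 Upper risk for $k$-threshold losses

**Definition 2 ($k$-threshold loss).** A loss is a $k$-threshold loss if there are functions $\psi_1,\dots,\psi_k$, not depending on the action, and for each $\vartheta$ a measure $\nu_\vartheta$ of total mass $M(\vartheta)$, such that
$$
\ell(\vartheta,y)=\int1_{C_\tau}(y)\,d\nu_\vartheta(\tau).
$$

The simplest example is $1_{C_\vartheta}(y)$, the miscoverage of a prediction box or the violation of one of $k$ service levels. The layer-cake formula covers every loss whose sublevel sets have the form $C_\tau^c$.

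For further examples, let $\mathcal Y$ be a compact box in $\mathbb R^d$, and take the $k=2d$ functions $\pm y_j$. Let each $h_j(\vartheta,y_j)\ge0$ be continuous and convex in $y_j$. Then $\max_jh_j$ and $(\sum_jh_j)^\beta$, for $0<\beta\le1$, are $k$-threshold losses. Indeed, the first has boxes as sublevel sets. The second is a sum of such losses when $\beta=1$. When $\beta<1$ it is a constant multiple of $\mathsf E\max_j(h_j/E_j)^\beta$, where the $E_j$ are independent standard exponential variables. The masses add up to $M(\vartheta)$ because a single point maximizes all the $h_j$. This covers squared error, Euclidean distance, and multi-item newsvendor losses.

To use (6), we need lower bounds on its denominators. The following are Poisson analogues of inequalities of Zubkov and Serov (2013).

**Lemma 4 (Poisson tails).** *Let $K$ be Poisson with mean $nr$, and put $h(r):=r-1-\log r$. If $r\ge1$, then $\mathsf P(K\le n)\ge\overline\Phi\big(\sqrt{2nh(r)}\big)$. If $r\le1$, the same lower bound holds for $\mathsf P(K\ge n)$.*

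*Proof.* Put $z(x):=\operatorname{sign}(x-1)\sqrt{2nh(x)}$, and define $w(x)>0$ by
$$
w(x)^2:=\frac{h(x)}{(x-1)^2}=\int_0^1\frac{1-v}{(1-v+vx)^2}\,dv.
$$
Then $w(x)$ is decreasing, $xw(x)$ is increasing, and $dx/dz=\sqrt{2/n}\,xw(x)$. The densities of $z(\Gamma_{n+1}/n)$ and $z(\Gamma_n/n)$ are proportional to $e^{-z^2/2}xw(x)$ and $e^{-z^2/2}w(x)$, respectively. The first variable is thus stochastically larger than a standard normal, and the second is smaller. Now use $\mathsf P(K\le n)=\mathsf P(\Gamma_{n+1}>nr)$ and $\mathsf P(K\ge n)=\mathsf P(\Gamma_n\le nr)$. $\square$

We also record an elementary estimate. For $y>1$ and $z>0$,
$$
\frac{G_k(yk)}{\overline\Phi(\sqrt{zk})}\le\frac{z+1/k}{\sqrt z\,(y-1)}\big(ye^{1-y+z/2}\big)^k.\tag{7}
$$
It combines the geometric series bound $G_k(yk)\le e^{-yk}(yk)^k/\{k!\,(y-1)\}$, Stirling's bound $k!\ge\sqrt{2\pi k}\,(k/e)^k$, and Mills' bound $\overline\Phi(x)\ge xe^{-x^2/2}/\{\sqrt{2\pi}(1+x^2)\}$.

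**Theorem 3 (validity of the MFGF upper risk).** *Let $s\ge1$ and $\alpha\in(0,1)$.*

*(i) For every $k$-threshold loss, every score, every $\mathsf P$ and every $n$,*
$$
p_{n,s}(\alpha)\le\frac{G_k(\gamma_\alpha s)}{\overline\Phi(s/\sqrt n)}.
$$

*(ii) The supremum of $p_{n,s}(\alpha)$ over all such problems converges to $G_k(\gamma_\alpha s)$ as $n\to\infty$.*

*(iii) If $s=3k$, the upper risk is valid in all such problems, for every $n$ and every $\alpha\le1/2$. If $s\le(k-1)/1.6$, validity at $\alpha=1/2$ fails in some such problem for all large $n$.*

*Proof.* Put $c:=\alpha(n+s)$. By (2) and Definition 2,
$$
(n+s)\{\alpha\mathsf R(\vartheta)-\mathsf R_{\mu,s}(\vartheta)\}\le\int\{c\mathsf P(C_\tau)-N_n(C_\tau)-s\}\,d\nu_\vartheta(\tau).
$$
Hence $p_{n,s}(\alpha)\le\mathsf P\{V_n^+(c)>s\}$.

For (i), take $\gamma=\gamma_\alpha$ in (6), so that $K^+$ has mean $n+s$. Since $h(1+s/n)\le s^2/(2n^2)$, Lemma 4 gives $\mathsf P(K^+\le n)\ge\overline\Phi(s/\sqrt n)$.

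For (ii), take any $\gamma<\gamma_\alpha$ in (6). Then $\alpha\rho(\gamma)<1$, so $\mathsf P(K^+\le n)\to1$. Letting $\gamma\uparrow\gamma_\alpha$ gives the upper limit.

For the lower limit, let $\mathsf P$ be uniform on $\{1,\dots,k\}\times[0,1/k]$. Put $\psi_l(j,u):=-u$ if $j=l$, and $\psi_l(j,u):=-1$ otherwise. Take the losses $1_{C_\tau}$, with the loss as the score, so that equality holds in (2). The events $C_\tau$ include all unions of initial segments of the $k$ intervals. After rescaling by $n+s$, the sample converges on bounded windows to $k$ independent Poisson processes $\Pi_l$ of rate one. Letting the windows grow gives
$$
\liminf_n p_{n,s}(\alpha)\ge\mathsf P\Big[\sum_l\sup_{u\ge0}\{\alpha u-\Pi_l(u)\}>s\Big]=G_k(\gamma_\alpha s).
$$

For (iii), failure requires $c>s$, which implies $n>s$ when $\alpha\le1/2$. We may thus replace the denominator in (i) by $\overline\Phi(\sqrt{3k})$. Apply (7) with $z=3$ and $y=3\gamma_\alpha\ge4.77$. Then $ye^{5/2-y}\le1/2$, and $y-1\ge1.87/\alpha$ by (3). Therefore
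$$
p_{n,3k}(\alpha)\le\frac{2}{\sqrt3\,(y-1)}\le\alpha.
$$
Conversely, if $s\le(k-1)/1.6$, then $G_k(\gamma_{1/2}s)>G_k(k-1)\ge1/2$, where the last step is Lemma 4 with $r=1$. Part (ii) completes the proof. $\square$

Some restriction on the loss is necessary, and convexity in $y$ does not suffice in the plane. Let $\mathcal Y$ be the unit disk, let $\mathsf P$ be uniform on its boundary, and take all losses $(\langle\vartheta,y\rangle-b)_+$, with the loss as the score. The longest unobserved arc has probability of order $(\log n)/n$. The loss supported on that arc has $\mathsf R/M$ of the same order, while $\mathsf R_{\mu,s}/M=s/(n+s)$. Thus $p_{n,s}(\alpha)\to1$ for every fixed $s$ and $\alpha$.

On the other hand, the shape restriction can be placed on a scalar action instead of on the data. The price is a factor $e$, obtained by an argument usually attributed to Kemperman.

**Corollary 1 (scalar actions).** *Let $\Theta$ be a compact interval, let $\mathcal Y$ be arbitrary, and let $0\le\ell\le1$ be continuous and quasiconvex in $\vartheta$. For all $n$, $s\ge1$ and $\alpha\in(0,1)$,*
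$$
\mathsf P\Big\{\frac{n\mathsf R_n(\vartheta)+s}{n+s}<\alpha\mathsf R(\vartheta)\text{ for some }\vartheta\Big\}\le\frac{e\,G_2(\gamma_\alpha s)}{\overline\Phi(s/\sqrt n)}.
$$

*Proof.* Attach an independent uniform variable $\xi_i$ to each observation. The set $\{\vartheta:\ell(\vartheta,y)\le\xi\}$ is an interval $[L,U]$. If it is empty, take $L=U$ to the right of $\Theta$. Then $\ell(\vartheta,y)>\xi$ exactly when $L>\vartheta$ or $-U>-\vartheta$, which is a threshold event with $k=2$.

Let $V'$ be $V_n^+(c)$ for the enlarged sample, with $c=\alpha(n+s)$. As in Theorem 3(i), $\mathsf P(V'>x)\le G_2(\gamma_\alpha x)/\overline\Phi(s/\sqrt n)$ for every real $x$. Also
$$
V:=\sup_\vartheta\{c\mathsf R(\vartheta)-n\mathsf R_n(\vartheta)\}\le\mathsf E(V'\mid Y_1,\dots,Y_n).
$$
Since $G_2$ is log-concave, there is $b>0$ with $G_2(\gamma_\alpha x)\le G_2(\gamma_\alpha s)e^{-b(x-s)}$ for all $x$. Markov's and Jensen's inequalities give $\mathsf P(V>s)\le b\,\mathsf E(V'-s+1/b)_+$. Integrating the tail bound finishes the proof. $\square$

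We turn last to additive error. Williams and Liu (2024) assumed a uniform convergence property for the empirical risk. For uniformly bounded $k$-threshold losses it holds automatically, with an explicit witness. Here we choose a Poisson mean in (6) well away from $n$. The resulting denominator is small, but the numerator is smaller by the right amount.

**Theorem 4 (uniform concentration).** *For $\epsilon>0$, put*
$$
\delta:=\frac{G_k(4n\epsilon^2)}{\overline\Phi(2\epsilon\sqrt n)}.
$$
*For every distribution function $F$ on $\mathbb R^k$ and every $n$,*
$$
\mathsf P\{\sup_\tau(F_n-F)(\tau)>\epsilon\}\le\delta,\qquad\mathsf P\{\sup_\tau(F-F_n)(\tau)>\epsilon\}\le\delta.
$$
*For a $k$-threshold loss with $0\le\ell\le1$ and any score,*
$$
\mathsf P\{\sup_\vartheta(\mathsf R-\mathsf R_\mu)(\vartheta)>\epsilon\}\le\delta,\qquad\mathsf P\{\sup_\vartheta|\mathsf R_n-\mathsf R|(\vartheta)>\epsilon\}\le2\delta.
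$$

*Proof.* With $\psi_l(y)=y_l$, the first two suprema are at most $V_n^+(n)/n$ and $V_n^-(n)/n$. Apply (6) with $c=n$, $x=n\epsilon$ and $\gamma=4\epsilon$. The numerator is $G_k(4n\epsilon^2)$.

For the denominators, Hoeffding's lemma for a Bernoulli variable states that, for every real $\gamma$ and $q\in[0,1]$,
$$
\gamma q+\log\{1-q(1-e^{-\gamma})\}\le\gamma^2/8.
$$
At $q=\{\rho(\gamma)-1\}/\gamma\in(0,1)$, the left side equals $h\{\rho(\gamma)\}$. Thus $2nh\{\rho(\pm4\epsilon)\}\le4n\epsilon^2$, and Lemma 4 bounds both denominators below by $\overline\Phi(2\epsilon\sqrt n)$.

The same bounds on $V_n^\pm(n)$ hold for general $\psi_l$. The statements about risks follow by integrating against $\nu_\vartheta$, whose mass is at most one, and using $\mathsf R_\mu\ge\mathsf R_n$. $\square$

With $\lambda=\epsilon\sqrt n$ and $k$ fixed,
$$
\delta\sim2\sqrt{2\pi}\,\lambda\,\frac{(4\lambda^2)^{k-1}}{(k-1)!}\,e^{-2\lambda^2}\qquad(\lambda\to\infty).
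$$
In the Gaussian limit, the worst-case tail has order $\lambda^{2k-2}e^{-2\lambda^2}$ (Adler and Brown, 1986). The exponent in Theorem 4 is therefore optimal, and its polynomial factor is too large by one power of $\lambda$ in every dimension. For $k=1$, the inequality of Massart (1990) is better.

**Corollary 2 (dependence on dimension).** *For every $F$ on $\mathbb R^k$ and every $n$, the probability that $\sup_\tau|F_n-F|(\tau)>1.2\sqrt{k/n}$ is less than one and is at most $1.2\,(0.88)^k$.*

*Proof.* Apply Theorem 4 and (7) with $y=z=5.76$. The resulting bound is below one for $k\ge2$. For $k=1$, $2\delta=2e^{-5.76}/\overline\Phi(2.4)<0.8$. $\square$

In particular, every probability measure on $\mathbb R^k$ admits $n$ points with star discrepancy at most $1.2\sqrt{k/n}$. For comparison, Gnewuch et al. (2021) obtained a constant of about $2.5$ for the uniform distribution on the cube.

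## 4 Numerical illustration

The values below are evaluations of the formulas above; no simulation is involved.

At $\alpha=1/2$ and $s=1$, the limiting worst-case failure probabilities in Theorem 3 are $0.203$, $0.527$ and $0.785$ for $k=1,2,3$. Without extra imprecision, validity at this level can thus fail with only two thresholds. The Dempster–Hill upper risk avoids this failure because its focal sets charge each tail separately. Theorem 1 bounds its failure probability by $0.407$.

Next, consider $k=10$ thresholds tuned in any manner on $n=10{,}000$ observations. Take $\gamma=1/2$ and $c=n/\rho(1/2)$ in (6), so that the denominator is at least $1/2$. Since $G_{10}(17.09)\le0.025$, with probability at least $0.95$,
$$
\mathsf P(C_\tau)\le\frac{N_n(C_\tau)/2+17.09}{n(1-e^{-1/2})}\qquad\text{for all }\tau.
$$
A choice with $100$ observed violations therefore has risk at most $0.0171$. The discarding bound of Campi and Garatti (2011), which applies to more general convex programs, gives about $0.021$ for a prespecified objective and number of violations.

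Finally, Theorem 4 gives simultaneous 95% confidence bands for $F$ of half-width $2.15/\sqrt n$, $3/\sqrt n$ and $4/\sqrt n$ in dimensions $2$, $5$ and $10$. These hold for every distribution and every sample size.

## References

Adler, R. J. and Brown, L. D. (1986). Tail behaviour for suprema of empirical processes. *Annals of Probability*, 14:1–30.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024). Conformal risk control. In *International Conference on Learning Representations*.

Campi, M. C. and Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280.

Chang, L.-C. (1955). On the ratio of an empirical distribution function to the theoretical distribution function. *Acta Mathematica Sinica*, 5:347–368.

Dempster, A. P. (1959). Generalized $D_n^+$ statistics. *Annals of Mathematical Statistics*, 30:593–597.

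Gnewuch, M., Pasing, H., and Weiß, C. (2021). A generalized Faulhaber inequality, improved bracketing covers, and applications to discrepancy. *Mathematics of Computation*, 90:2873–2898.

Hanneke, S. (2016). Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17(135):1–55.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific Journal of Mathematics*, 11:649–660.

Martin, R., Prim, S.-N., and Williams, J. P. (2026). Decision-making with possibilistic inferential models. arXiv:2112.13247 (first version by R. Martin, 2021).

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

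Nguyen, D. T., Pathak, R., Angelopoulos, A. N., Bates, S., and Jordan, M. I. (2024). Data-adaptive tradeoffs among multiple risks in distribution-free prediction. Preprint.

Samorodnitsky, G. and Taqqu, M. S. (1993). Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors. *Annals of Probability*, 21:143–160.

Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22:28–76.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

Wald, A. (1943). An extension of Wilks' method for setting tolerance limits. *Annals of Mathematical Statistics*, 14:45–55.

Walley, P. (1996). Inferences from multinomial data: learning about a bag of marbles. *Journal of the Royal Statistical Society, Series B*, 58:3–57.

Williams, J. P. (2023). Model-free generalized fiducial inference. arXiv:2307.12472.

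Williams, J. P. and Liu, Y. (2024). Decision theory via model-free generalized fiducial inference. arXiv:2405.10458.

Zubkov, A. M. and Serov, A. A. (2013). A complete proof of universal inequalities for the distribution function of the binomial law. *Theory of Probability and Its Applications*, 57:539–544.
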